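# The Worst-Case Size of Bounded-Loss Imperfect-Recall Abstractions in Zero-Sum Games with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Information abstraction shrinks a strategy in an extensive-form game by merging information sets. The algorithms FPIRA and CFR+IRA of Čermák, Lisý and Bošanský search for an imperfect-recall abstraction that contains an $\varepsilon$-Nash equilibrium of the original game. We determine how small the output of any such algorithm can be in the worst case. We consider two-player zero-sum perfect-recall games with utilities in $[-1,1]$, at most $N$ nodes, and at most $A$ actions per information set. We assume that $A\ge\ln N$, that $\varepsilon$ is fixed and sufficiently small, and that $N$ is large.

If merged actions are matched in their listed order, as these algorithms do by default, then $\Theta(N\ln(1/\varepsilon)/\ln N)$ abstract information sets are necessary and sufficient. With the best action mapping, the answer is $\exp\Theta(\sqrt{\ln A\ln N}/\varepsilon)$ for $A\le N^{\varepsilon^2}$ and $N^{1-\Theta(\varepsilon)}$ for $A\ge N^{\varepsilon}$, and we also determine the transition between them. Finally, there are games with $N^{O(\varepsilon)}$ actions per information set in which every abstraction containing an $\varepsilon$-Nash equilibrium stores $\Omega(N)$ probabilities. The upper bounds are existence results and do not count the map from the game to its abstraction.

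## 1. Introduction

A behavioral strategy in an extensive-form game holds one probability distribution for each information set. In large games this table is expensive to store. An information abstraction merges information sets so that they share a distribution. Allowing the merged game to have imperfect recall can make the table far smaller.

Čermák, Lisý and Bošanský [1] proposed two domain-independent algorithms, FPIRA and CFR+IRA, which refine a coarse abstraction and stop when it holds an $\varepsilon$-Nash equilibrium of the original game. In their experiments, the relative size of the abstraction built by CFR+IRA falls as the game grows. Their default abstraction identifies the first actions of all merged information sets, then the second actions, and so on. As their first direction for future work, they propose choosing this *action mapping* more carefully.

This raises two questions. How much compression can any algorithm of this kind guarantee? How much of the answer depends on the action mapping?

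### 1.1. Our Contribution

We answer both questions for two-player zero-sum perfect-recall games with utilities in $[-1,1]$, at most $N$ nodes, and at most $A$ actions per information set, where $A\ge\ln N$. The table gives the worst-case number of information sets in the smallest abstraction containing an $\varepsilon$-Nash equilibrium. Here $\varepsilon$ is fixed and sufficiently small, $N$ is large in terms of $\varepsilon$, and the constants in $\Theta$ are absolute.

| Bound on actions | Listed action order | Best action mapping |
|---|---|---|
| $\ln N\le A\le N^{\varepsilon^2}$ | $\Theta(N\ln(1/\varepsilon)/\ln N)$ | $\exp\Theta(\sqrt{\ln A\ln N}/\varepsilon)$ |
| $N^{\varepsilon^2}\le A\le N^{\varepsilon}$ | $\Theta(N\ln(1/\varepsilon)/\ln N)$ | $N^{1-\Theta(\varepsilon^2\ln N/\ln A)}$ |
| $N^{\varepsilon}\le A\le N$ | $\Theta(N\ln(1/\varepsilon)/\ln N)$ | $N^{1-\Theta(\varepsilon)}$ |

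**The best action mapping.** The last column (Theorem 1) limits every information-abstraction algorithm, whatever its running time. In particular, no bound of the form $f(\varepsilon)N^{0.99}$ holds for all games.

**The listed order.** The lower bound in the middle column (Theorem 2) applies to FPIRA and CFR+IRA when started from their default abstraction. It holds in games where another action mapping represents an exact equilibrium with two information sets.

**Stored probabilities.** There are absolute constants $c,C$ such that $N^{1-c\varepsilon}$ stored probabilities always suffice if $A\le N^{c\varepsilon}$, while $\Omega(N)$ can be necessary if $A\ge N^{C\varepsilon}$ (Theorem 3). The growing memory savings observed in [1] therefore cannot be guaranteed in general.

**Large losses.** Polynomial size can be necessary even for very poor play. There are games that a player can win with probability $0.99$, but only with probability $0.01$ unless the abstraction has $N^{\Omega(1)}$ information sets (Theorem 4).

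The upper bounds round a given equilibrium. They do not provide a low-memory solver, and they may merge information sets that lie on one play. Section 6.1 gives the cost of forbidding such merges.

### 1.2. Outline of the Constructions

Under a free action mapping, two information sets can be merged exactly when their distributions agree after sorting. For the lower bounds, we force a player to use many distributions that remain far apart after sorting. One gadget repeats a decision $d$ times and so enforces precision $O(\varepsilon/\sqrt d)$. Another enforces precision $O(\varepsilon)$ with a number of nodes linear in the number of actions.

For the upper bounds, we keep $O(N/M)$ information sets exact. Elsewhere, apart from one finely rounded probability per information set, the player's choices along a play carry $O(\ln M)$ entropy. We charge the rounding error to this entropy and then optimize $M$.

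### 1.3. Related Work on Abstractions

Lossless abstraction was studied by Gilpin and Sandholm [2]. Lanctot et al. [3] and Kroer and Sandholm [4] bound the loss of imperfect-recall abstractions that satisfy structural conditions. Recent general methods for building abstractions include [5, 6]. We know of no earlier tight bounds on the worst-case size of the abstractions considered in [1].

Matrix games have near-optimal strategies of logarithmic support [7, 8]. The closest result for extensive-form games is due to Zhang and Sandholm [9, Theorem 4.5]. They show that a subtree certifying an $\varepsilon$-Nash equilibrium may need $N^{1-O(\varepsilon)}$ nodes. This does not bound abstraction size: their example is repeated matching pennies, where uniform play is optimal and two abstract information sets suffice. Rounding probabilities to bounded relative precision is a standard technique; see, for example, [10].

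We borrow several other ideas. Lemma 3 is a discrete form of Birgé's packing of monotone densities [11]. Lemma 1 uses an adaptive analogue of the tensorization bound that Kontorovich [12] proved for product measures. Forcing a distribution by letting an opponent tell it from reference samples is the principle behind generative adversarial networks [13].

## 2. Extensive-Form Games

Throughout, a *game* is a finite two-player zero-sum extensive-form game with perfect recall and utilities in $[-1,1]$. An *$(N,A)$-game* has at most $N$ nodes and satisfies $|\mathcal A(I)|\le A$ at every information set $I$ of either player. Each action set $\mathcal A(I)$ comes with an order. A behavioral strategy $b_i$ of player $i$ assigns a distribution $b_i(I)$ on $\mathcal A(I)$ to each of the player's information sets.

A profile is an *$\varepsilon$-Nash equilibrium* ($\varepsilon$-NE) if neither player gains more than $\varepsilon$ by deviating. The *exploitability* of $b_i$ is the game value for player $i$ minus the utility that $b_i$ guarantees. In an $\varepsilon$-NE, each strategy has exploitability at most $2\varepsilon$. Two strategies of exploitability at most $\varepsilon/2$ form an $\varepsilon$-NE.

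### 2.1. Information Abstraction

**Definition 1.** An *abstraction* partitions the information sets of each player into classes. Each class $J$ has an action set $\mathcal A(J)$, and each $I\in J$ has a bijection $\Xi_I:\mathcal A(I)\to\mathcal A(J)$. The abstraction is *order-preserving* if, within each class, actions with the same position are mapped to the same abstract action. Its *size* is the number of classes, and its *table size* is $\sum_J|\mathcal A(J)|$.

**Definition 2.** An abstraction is *$\varepsilon$-accurate* if some choice of one distribution per class, translated through the maps $\Xi_I$, is an $\varepsilon$-NE of the original game.

Let $K(N,A,\varepsilon)$ be the maximum, over $(N,A)$-games, of the smallest size of an $\varepsilon$-accurate abstraction. Define $T(N,A,\varepsilon)$ in the same way for table size. Restricting to order-preserving abstractions gives $K_{\rm ord}$ and $T_{\rm ord}$. All four quantities are at most $N$.

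The default initial abstraction of [1] is order-preserving, and splitting classes keeps this property.

### 2.2. Strategies in Abstractions

Write $p^\downarrow$ for the vector $p$ arranged in non-increasing order, and call $p$ *sorted* if $p=p^\downarrow$. By Definition 1, the smallest abstraction in which a profile $b$ can be played has, for each player $i$, one class per distinct vector $b_i(I)^\downarrow$. The smallest order-preserving one has one class per distinct vector $b_i(I)$.

**Conventions.** Unless stated otherwise, $0<\varepsilon\le\varepsilon_0$ for a sufficiently small absolute constant $\varepsilon_0$, $N\ge N_0(\varepsilon)$, and $\ln N\le A\le N$. The constants $c,C,c_1,C_1$ and those in asymptotic notation are positive and absolute. We write $[m]=\{1,\dots,m\}$.

## 3. Tools for Comparing Distributions

We write $H$ for entropy and $\mathrm{KL}$ for relative entropy, both with natural logarithms, and put $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. We use the chain rules for $H$ and $\mathrm{KL}$, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the rearrangement inequality
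$$\mathrm{TV}(p^\downarrow,q^\downarrow)\le \mathrm{TV}(p,q).\tag{1}$$

Let $r$ be a distribution, let $w\ge r$ coordinatewise, and put $W=\sum_k w_k$. Applying $\ln x\le x-1$, and omitting coordinates with $w_k=0$, gives
$$\mathrm{KL}(r\,\|\,w/W)=\sum_k r_k\ln\frac{r_k}{w_k}+\ln W\le\sum_k\frac{(w_k-r_k)^2}{w_k}\le4\sum_k(\sqrt{w_k}-\sqrt{r_k})^2.\tag{2}$$

We also need two published results.

**Fact 1** (bracketing of monotone functions [14, Theorem 2.7.5]). There is an absolute constant $\kappa$ with the following property. For every probability measure $\nu$ on $\mathbb R$ and every $\zeta>0$, there is a family of at most $e^{\kappa/\zeta}$ functions that contains, for every monotone $f:\mathbb R\to[0,1]$, some $U\ge f$ with $\|U-f\|_{L_2(\nu)}\le\zeta$.

**Fact 2** (expanders [15]). There is an absolute constant $h>0$ such that, for every sufficiently large even $n$, some 3-regular graph on $n$ vertices has at least $h|S|$ edges leaving each vertex set $S$ with $|S|\le n/2$.

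## 4. Games That Require Large Abstractions

In this section we first describe two games that force player 1 to use a prescribed distribution. We then combine many such games.

In the *sum* of several component games, chance picks a component uniformly and announces it to both players. Exploitability in the sum is the average of the exploitabilities in the components. Given an $\varepsilon$-NE of the sum, call a component *good* if player 1's exploitability there is at most $4\varepsilon$. By Markov's inequality, at least half of the components are good.

### 4.1. The Decoy Game

Let $p$ be a distribution on $[m]$, where $m\ge2$. The game $\mathsf D(p,d,k)$ has three stages.

1. Player 1 chooses a word $x\in[m]^d$, one symbol at a time.
2. Chance draws $k-1$ independent decoys from $p^{\otimes d}$ and inserts $x$ among them at a uniformly random position.
3. Player 2 sees only the resulting list and names a position. Player 1 receives $-1$ if it is the position where $x$ was inserted, and $+1$ otherwise.

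By playing $p$ at every move, player 1 wins with probability $1-1/k$ against every opponent. By naming a uniform position, player 2 prevents anything better. In particular, $\mathsf D(p,d,2)$ has value $0$. It has at most $2m^d+6m^{2d}\le7m^{2d}$ nodes.

**Lemma 1.** If $b_1$ has exploitability at most $\beta\le1/4$ in $\mathsf D(p,d,2)$, then $\mathrm{TV}(b_1(I),p)\le8\beta/\sqrt d$ at some information set $I$ of player 1.

*Proof.* Let $P=p^{\otimes d}$, and let $Q$ be the law of $x$ under $b_1$. Fix $S\subseteq[m]^d$. Suppose player 2 names the word in $S$ when exactly one of the two words lies in $S$, and otherwise guesses uniformly. Player 2 then earns
$$Q(S)(1-P(S))-(1-Q(S))P(S)=Q(S)-P(S).$$
Hence $\mathrm{TV}(P,Q)\le\beta$.

The information sets of player 1 are the proper prefixes of words. Let $\theta=\min_I\mathrm{TV}(b_1(I),p)$. For each prefix $I$, choose $S_I\subseteq[m]$ with $b_1(I)(S_I)-p(S_I)\ge\theta$. Define
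$$X_t=\sum_{s=1}^t\big(\mathbf 1[x_s\in S_{x_{<s}}]-p(S_{x_{<s}})\big).$$
Let $\tau$ be the first $t$ with $|X_t|\ge\sqrt d$, or $d$ if there is none. Then $|X_\tau|\le\sqrt d+1\le2\sqrt d$.

Under $P$, the process $X_t$ is a martingale whose increments have conditional variance at most $1/4$. Thus $\mathbb E_PX_\tau=0$, and Kolmogorov's maximal inequality gives $P(\tau=d)\ge3/4$. Consequently $Q(\tau=d)\ge1/2$. Under $Q$, the process $X_t-\theta t$ is a submartingale. Therefore
$$\theta d/2\le\theta\,\mathbb E_Q\tau\le\mathbb E_QX_\tau-\mathbb E_PX_\tau\le4\sqrt d\,\beta.\qquad\square$$

### 4.2. The Edge Game

The decoy game has size quadratic in $m$ even for $d=1$. An expander reduces this to linear size.

Let $m$ be large, and let $p$ be a distribution on $[m]$ with all $p_x\ge1/(2m)$. Make $n_x=2\lceil mp_x\rceil$ copies of each $x$, and give each copy $v$ the weight
$$\nu_v=p_x/n_x\in\big[\tfrac1{4m},\tfrac1{2m}\big].$$
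The number of copies is even and lies between $2m$ and $4m$. Place a graph from Fact 2 on them.

In the game $\mathsf E(p)$, player 1 chooses $x\in[m]$. In one move, chance chooses a uniform copy $v$ of $x$ and a uniform edge at $v$. Player 2 sees only the edge and names one of its endpoints. Player 1 receives $-1/(4m\nu_v)$ if $v$ is named, and $+1/(4m\nu_v)$ otherwise. The utilities lie in $[-1,1]$, and there are at most $1+m+12m+24m\le38m$ nodes.

**Lemma 2.** The game $\mathsf E(p)$ has value $0$, and playing $p$ against uniform guessing is an equilibrium. A strategy $q$ of player 1 has exploitability at least $(h/6)\,\mathrm{TV}(q,p)$.

*Proof.* For a copy $v$ of $x$, put $f_v=q_x/p_x$. The copy $v$ and a given edge at $v$ are chosen with probability $\nu_vf_v/3$. Naming $v$ on the edge $uv$ therefore contributes $(f_v-f_u)/(12m)$ to the utility of player 2. Uniform guessing earns $0$ against every $q$. A best response earns
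$$\frac1{12m}\sum_{uv}|f_u-f_v|,$$
where the sum is over edges. This is $0$ when $q=p$, which proves the first statement.

Let $a$ be a median of the values $f_v$. Apply Fact 2 to the sets $\{f>t\}$ for $t\ge a$ and $\{f\le t\}$ for $t<a$, and integrate over $t$. This gives
$$\sum_{uv}|f_u-f_v|\ge h\sum_v|f_v-a|\ge2mh\sum_v\nu_v|f_v-a|=2mh\,\|q-ap\|_1.$$
Finally, $|1-a|\le\|q-ap\|_1$, so $\|q-p\|_1\le2\|q-ap\|_1$. $\square$

### 4.3. Lower Bounds for Arbitrary Action Mappings

We need many distributions that no relabeling of actions can bring close together.

**Lemma 3.** Let $g,L$ be positive integers with $g2^{L+1}\le m$. There are at least $e^{gL/8}$ sorted distributions on $[m]$ whose pairwise total variation distances exceed $1/(24g)$.

*Proof.* Take consecutive blocks in $[m]$, indexed in lexicographic order by $(j,t)$ with $0\le j<L$ and $0\le t<g$. Block $(j,t)$ has $2^{j+1}$ points. For $\omega\in\{0,1\}^{gL}$, give the points in the first and second halves of this block the respective weights
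$$2^{-j}(4g-2t-1+\omega_{jt})\quad\text{and}\quad2^{-j}(4g-2t-1-\omega_{jt}).$$
Points after the last block get weight $0$.

The weights are non-increasing and sum to $6g^2L$ for every $\omega$. After normalization, each coordinate in which two words differ contributes $1/(6g^2L)$ to the total variation distance.

By Hoeffding's inequality, a Hamming ball of radius $gL/4$ contains at most an $e^{-gL/8}$ fraction of all words. Greedy selection therefore gives at least $e^{gL/8}$ words at pairwise Hamming distance greater than $gL/4$. $\square$

**Proposition 1.** Let $\ln N\le M\le\sqrt{N/8}$ and $B=\min\{A,M\}$. Then
$$K(N,A,\varepsilon)\ge\frac1{32}\min\Big\{\frac N{M^2},\ \exp\Big(\frac{c_1\sqrt{\ln B\ln M}}{\varepsilon}\Big)\Big\}.$$

*Proof.* Put
$$m=\lfloor B\rfloor,\qquad d=\Big\lfloor\frac{\ln M}{\ln m}\Big\rfloor,\qquad g=\Big\lfloor\frac{\sqrt d}{1536\,\varepsilon}\Big\rfloor,\qquad L=\Big\lfloor\frac{\log_2m}3\Big\rfloor-1.$$
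These are positive integers. Since $d\le\ln N\le m+1$ and $N$ is large, we have $g\le m^{2/3}$. Hence Lemma 3 applies. Moreover, $gL/8\ge c_1\sqrt{\ln B\ln M}/\varepsilon$ for an absolute constant $c_1$.

Choose $n=\min\{\lfloor N/(8M^2)\rfloor,\lceil e^{gL/8}\rceil\}$ distributions $p$ from Lemma 3, and form the sum of the games $\mathsf D(p,d,2)$. As $m^d\le M$, this is an $(N,A)$-game.

Fix an $\varepsilon$-NE. By Lemma 1 and (1), each good component contains an information set $I$ with
$$\mathrm{TV}(b_1(I)^\downarrow,p)\le32\varepsilon/\sqrt d\le1/(48g).$$
By the triangle inequality, these sorted vectors differ between components. At least $n/2$ classes are therefore required. $\square$

**Proposition 2.** There is an $(N,N^{C\varepsilon})$-game, in which each player moves once, such that every $\varepsilon$-accurate abstraction has table size at least $N/156$.

*Proof.* Put $g=\lfloor h/(2304\varepsilon)\rfloor$, $L=\lceil8\ln N/g\rceil$ and $m=g2^{L+1}$. Then $m\le N^{C\varepsilon}\le\sqrt N$.

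Average each distribution from Lemma 3 with the uniform distribution. This gives at least $N$ sorted distributions with entries at least $1/(2m)$. Their pairwise distances exceed $1/(48g)\ge48\varepsilon/h$.

Form the sum of $\mathsf E(p)$ over $n=\lfloor N/(39m)\rfloor$ of them. In an $\varepsilon$-NE, Lemma 2 places player 1's distribution within $24\varepsilon/h$ of $p$ in every good component. By (1), the good components need distinct classes. Each of these classes has $m$ actions, so the table size is at least $nm/2\ge N/156$. $\square$

### 4.4. A Lower Bound for the Listed Action Order

**Proposition 3.** There is an $(N,\ln N)$-game, in which each player moves once, with both of the following properties.

1. Every order-preserving $\varepsilon$-accurate abstraction has size $\Omega(N\ln(1/\varepsilon)/\ln N)$ and table size at least $N/156$.
2. Some abstraction of size $2$ contains an exact equilibrium.

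*Proof.* Let $s=\lceil\varepsilon^{-4/5}\rceil$. For small $\varepsilon_0$ we have $s\ge64$ and $1/(8s)\ge48\varepsilon/h$. Let $m$ be the least multiple of $s$ that is at least $5\ln N/\ln(1/\varepsilon)$. Then $m\le6\ln N/\ln(1/\varepsilon)\le\ln N$.

Consider the colorings $\chi:[m]\to[s]$ that use all colors equally often. There are at least $s^m/(m+1)^s$ of them. A Hamming ball of radius $m/2$ contains at most $2^ms^{m/2}$ colorings. Since $m$ is large in terms of $s$, greedy selection gives at least
$$\frac{(\sqrt s/2)^m}{(m+1)^s}\ge s^{m/4}\ge\varepsilon^{-m/5}\ge N$$
such colorings, any two of which differ in more than $m/2$ positions.

Define $p^\chi_x=(s+\chi(x))/Z$, where $Z=m(3s+1)/2\le2ms$. All entries are at least $1/(2m)$. The selected distributions have pairwise distances greater than $1/(8s)\ge48\varepsilon/h$.

Form the sum of $\mathsf E(p^\chi)$ over $n=\lfloor N/(39m)\rfloor$ selected colorings, listing player 1's actions in the natural order. By Lemma 2, an $\varepsilon$-NE uses distinct vectors in all good components. An order-preserving abstraction thus needs at least $n/2$ classes with $m$ actions each. This proves the first property.

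All the vectors $p^\chi$ are permutations of one vector, and player 2 can guess uniformly everywhere. By Lemma 2, this proves the second property. $\square$

## 5. Constructing Small Abstractions

We now round an optimal strategy so that it uses few distinct distributions. We first determine how much error each information set can tolerate. We then count the distributions needed to stay within that error.

### 5.1. Rounding a Strategy

Fix a player $i$, an optimal strategy $b_i$, and a real number $M\ge3$. Write $p_I=b_i(I)$.

By perfect recall, the player's action sequences and information sets form a tree. The children of a sequence are the information sets that directly follow it. The children of an information set are the sequences ending in its actions. There are at most $N$ sequences.

Call an information set *small* if at most $M$ sequences lie below it, and *large* otherwise. An action is *heavy* if a large information set lies below it. A large information set is a *corridor* if it has exactly one heavy action and at most $M$ actions. The other large information sets are *exceptional*.

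There are at most $3N/M$ exceptional sets, because each of the following groups has at most $N/M$ members.

- Large sets with no heavy action have disjoint subtrees, each with more than $M$ sequences.
- Sets with at least two heavy actions are branching vertices in the forest of large sets. The leaves of this forest form the first group.
- Sets with more than $M$ actions have disjoint sets of children.

We leave the strategy unchanged at exceptional sets and at sets with one action. Call all remaining sets *ordinary*. At an ordinary set $I$ we distinguish one action: the heavy action if $I$ is a corridor, and a most probable action if $I$ is small. Writing this action first,
$$p_I=(1-\eta_I,\ \eta_Ir_I),$$
where $r_I$ is a distribution on $m_I<\min\{A,M\}$ actions. If $\eta_I=0$, choose $r_I$ arbitrarily.

**Lemma 4.** There is a set $\Gamma\subset(0,1)$ of size $O(\ln^3N)$, depending only on $N$, with the following property. Suppose that at each ordinary set $I$ a distribution $r'_I$ satisfies
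$$\mathrm{KL}(r_I\|r'_I)\le\frac{\varepsilon^2}{100}\Big(\frac{1+H(r_I)}{\ln M}+\frac{m_I}M\Big).\tag{3}$$
Then there are $\eta'_I\in\Gamma$ such that replacing each ordinary $p_I$ by $q_I=(1-\eta'_I,\eta'_Ir'_I)$ gives a strategy of exploitability at most $\varepsilon/2$.

*Proof.* We first define $\eta'_I$. Put $\gamma=1/\ln^2N$. Take the numbers $\frac12(1+\gamma)^{-j}$ for $j=0,1,\dots$, ending with the first that is at most $N^{-2}$. Let $\Gamma$ consist of these numbers and their complements to $1$.

Round $x=\min\{\eta_I,1-\eta_I\}$ up to the nearest $x'\in\Gamma$, and let $\eta'_I$ be $x'$ or $1-x'$ accordingly. Then $x'\le1/2$ and $x'-x\le\gamma x+N^{-2}$. Also $x\le1-\max_ap_I(a)\le H(p_I)$. The relative entropy between the two Bernoulli distributions thus satisfies
$$\mathrm{kl}(\eta_I\|\eta'_I)\le\frac{(x'-x)^2}{x'(1-x')}\le2(x'-x)\le2\gamma H(p_I)+2N^{-2}.\tag{4}$$

Now fix any strategy of the opponent. Let $P(I)$ be the probability of reaching $I$ when player $i$ uses $b_i$. We claim that
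$$\sum_IP(I)H(p_I)\le\ln N,\qquad\sum_{I\text{ small}}P(I)H(p_I)\le\ln M.\tag{5}$$
A play traces a random downward path in the player's tree, and this path is determined by its last sequence. Given that the path reaches $I$, its next step has law $p_I$. The chain rule for the entropy of the path therefore contains the terms $P(I)H(p_I)$, and its other terms are nonnegative. This gives the first inequality. For the second, condition on the first small set visited, if there is one. The path then has at most $M$ possible endpoints, and the same argument applies.

Two further bounds hold, with sums restricted to ordinary sets:
$$\sum_{I\text{ small}}P(I)m_I\le M,\qquad\sum_{I\text{ corridor}}P(I)\eta_I\le1.\tag{6}$$
The first holds because the small sets on one play have at most $M$ actions in total. The second holds because no large set is visited after a non-heavy action.

At an ordinary small set, $\eta_I\le H(p_I)$ and $\eta_IH(r_I)\le H(p_I)$. At an ordinary corridor, $H(r_I)\le\ln M$ and $m_I\le M$. Summing over all ordinary sets and using (5) and (6), we obtain
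$$\sum_IP(I)\eta_I(1+H(r_I))\le2\ln M+(1+\ln M)\le4\ln M,\qquad\sum_IP(I)\eta_Im_I\le2M.\tag{7}$$

Let $P$ and $Q$ denote the laws of the terminal node before and after rounding. The chain rule for relative entropy, together with (3), (4), (5) and (7), gives
$$\mathrm{KL}(P\|Q)=\sum_{I\text{ ordinary}}P(I)\big[\mathrm{kl}(\eta_I\|\eta'_I)+\eta_I\mathrm{KL}(r_I\|r'_I)\big]\le\frac2{\ln N}+\frac2N+\frac{6\varepsilon^2}{100}\le\frac{\varepsilon^2}8.$$
By Pinsker's inequality, $\mathrm{TV}(P,Q)\le\varepsilon/4$, so the expected utility changes by at most $\varepsilon/2$. The rounding does not depend on the opponent's strategy, so the claim follows. $\square$

### 5.2. An Upper Bound for Arbitrary Action Mappings

The next lemma allows an error proportional to $1+H(r)$. This produces the square root of $\ln m$ needed to match Proposition 1.

**Lemma 5.** For all $m\ge1$ and $\delta>0$, there is a set of at most $\exp\big(C(\ln m+\sqrt{\ln m}/\delta)\big)$ distributions on $[m]$ that contains, for every sorted $r$, some $r'$ with $\mathrm{KL}(r\|r')\le\delta^2(1+H(r))$.

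*Proof.* The case $m=1$ is trivial. Otherwise let $J=\lfloor\log_2m\rfloor$, and for $0\le j\le J$ put $B_j=\{k\in[m]:2^j\le k<2^{j+1}\}$.

Let $t_j$ be the least integer power of two that is at least $\max\{r_{2^j},m^{-2}\}$. The sequence $(t_j)$ is non-increasing, and its terms have at most $2J+3$ possible values. There are thus at most $2^{3J+4}$ such sequences.

On $B_j$, the function $k\mapsto\sqrt{r_k/t_j}$ is monotone with values in $[0,1]$. Apply Fact 1 with the uniform measure on $B_j$ and $\zeta_j=\delta\sqrt{j+1}/10$ to obtain an upper function $U_j$. The number of possible tuples $(U_j)$ is at most
$$\exp\Big(\sum_j\kappa/\zeta_j\Big)\le\exp\big(20\kappa\sqrt{J+1}/\delta\big).$$
For $k\in B_j$ put $w_k=t_jU_j(k)^2\ge r_k$, and let $r'$ be $w$ normalized. The number of possible $r'$ is as claimed.

By (2),
$$\mathrm{KL}(r\|r')\le4\sum_j2^jt_j\zeta_j^2\le\frac{8\delta^2}{100}\sum_j2^j(j+1)\big(r_{2^j}+m^{-2}\big).$$
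The terms with $m^{-2}$ contribute at most $2$ to the last sum. Since $r$ is sorted, $2^jr_{2^j}\le2r(B_{j-1})$ for $j\ge1$, and $kr_k\le1$ for all $k$. Hence
$$\sum_j2^j(j+1)r_{2^j}\le1+2\sum_kr_k(2+\log_2k)\le5+3H(r).$$
Therefore $\mathrm{KL}(r\|r')\le0.08\,\delta^2(7+3H(r))\le\delta^2(1+H(r))$. $\square$

**Proposition 4.** Let $M\ge\ln N$ and $B=\min\{A,M\}$. Then
$$K(N,A,\varepsilon)\le\frac{6N}M+\exp\Big(\frac{C_1\sqrt{\ln B\ln M}}\varepsilon\Big).$$

*Proof.* At each ordinary set, sort $r_I$, apply Lemma 5 with $\delta=\varepsilon/(10\sqrt{\ln M})$, and undo the sorting. This gives (3). Applying Lemma 4 to both players yields an $\varepsilon$-NE.

Up to permutation, $q_I$ is determined by $m_I$, by $\eta'_I$, and by a member of the set from Lemma 5. The first two have $O(B\ln^3N)\le B^{O(1)}$ possible values, and $\ln B\le\sqrt{\ln B\ln M}/\varepsilon$. The second term of the bound therefore covers the ordinary and one-action sets of both players. The first term covers their exceptional sets. $\square$

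### 5.3. An Upper Bound for the Listed Action Order

**Proposition 5.** $K_{\rm ord}(N,A,\varepsilon)=O(N\ln(1/\varepsilon)/\ln N)$.

*Proof.* Take $M=\ln N/(2\ln(300/\varepsilon))$. Consider an ordinary set with $r_I=r$ and $m_I=m$. Put
$$\theta=\frac{\varepsilon^2m}{400M},\qquad n_k=\Big\lceil\sqrt{mr_k/\theta}\Big\rceil,\qquad w_k=\frac{\theta n_k^2}m.$$
Then $0\le\sqrt{w_k}-\sqrt{r_k}\le\sqrt{\theta/m}$. By (2), the normalization $r'$ of $w$ has $\mathrm{KL}(r\|r')\le4\theta$, so (3) holds.

By the Cauchy–Schwarz inequality, $\sum_kn_k\le m+m/\sqrt\theta$. The number of nonnegative integer vectors satisfying this is at most
$$\big(e(2+\theta^{-1/2})\big)^m\le\Big(\frac{180}\varepsilon\Big)^m\Big(\frac Mm\Big)^{m/2}\le\Big(\frac{300}\varepsilon\Big)^M=\sqrt N,$$
where we used $(M/m)^m\le e^M$.

The ordered vector $q_I$ is determined by $m$, the position of the distinguished action, $\eta'_I$, and $(n_k)$. Lemma 4 thus gives an $\varepsilon$-NE that needs at most $6N/M+O(M^2\sqrt N\ln^3N)$ order-preserving classes. For large $N$ the first term dominates. $\square$

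## 6. The Worst-Case Size of Abstractions

We now combine the lower and upper bounds.

**Theorem 1.** There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $N\ge N_0(\varepsilon)$ and $\ln N\le A\le N$. Put
$$\rho=\frac1\varepsilon\sqrt{\frac{\ln A}{\ln N}},\qquad\lambda=\min\Big\{\rho+\rho^2,\ \frac1\varepsilon\Big\}.$$
Then
$$N^{c\lambda/(1+c\lambda)}\le K(N,A,\varepsilon)\le N^{C\lambda/(1+C\lambda)}.$$

The three rows of the table in Section 1.1 are the cases $\lambda=\Theta(\rho)$ with $\rho\le1$, $\lambda=\Theta(\rho^2)$ with $\rho\ge1$, and $\lambda=1/\varepsilon$.

*Proof.* For $M=N^\mu$ we have $\sqrt{\ln B\ln M}/\varepsilon=\varphi(\mu)\ln N$, where
$$\varphi(\mu)=\mu\min\{\rho/\sqrt\mu,\ 1/\varepsilon\}.$$
We may assume $c_1\le1\le C_1$. Note that
$$\sqrt{\ln\ln N/\ln N}\le\lambda\le1/\varepsilon.\tag{8}$$

For the upper bound, put $D=C_1^2$ and $\mu=1/(1+D\lambda)$. By (8), $M\ge\ln N$ for large $N$. Since $1+D\lambda\le D(1+\rho)^2$, we have $\rho/\sqrt\mu\le\sqrt D(\rho+\rho^2)$. Hence
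$$C_1\varphi(\mu)\le C_1\sqrt D\,\lambda\mu=D\lambda\mu=1-\mu.$$
Proposition 4 gives $K\le7N^{D\lambda/(1+D\lambda)}$.

For the lower bound, put $D=c_1^2/4$ and $\mu=1/(2+2D\lambda)$. By (8), $\ln N\le M\le\sqrt{N/8}$ for large $N$. Since $t^2/(1+t)$ is increasing for $t\ge0$,
$$\frac{\lambda^2}{1+\lambda}\le\frac{(\rho+\rho^2)^2}{1+\rho+\rho^2}\le2\rho^2.$$
Thus $\rho^2/\mu\ge2D\rho^2(1+\lambda)\ge D\lambda^2$. Also $1/\varepsilon\ge\sqrt D\,\lambda$. Hence
$$c_1\varphi(\mu)\ge c_1\sqrt D\,\lambda\mu=2D\lambda\mu=1-2\mu.$$
Proposition 1 gives $K\ge\frac1{32}N^{D\lambda/(1+D\lambda)}$.

By (8), for fixed $\varepsilon$ the value $\lambda$ is bounded and $\lambda\ln N\to\infty$ uniformly in $A$. Doubling the first $D$ and halving the second therefore absorbs the factors $7$ and $1/32$. $\square$

**Theorem 2.** Under the assumptions of Theorem 1,
$$K_{\rm ord}(N,A,\varepsilon)=\Theta\Big(\frac{N\ln(1/\varepsilon)}{\ln N}\Big),\qquad T_{\rm ord}(N,A,\varepsilon)=\Theta(N).$$
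Both lower bounds hold in a game that has a $0$-accurate abstraction of size $2$ under another action mapping.

*Proof.* Combine Propositions 3 and 5 with $T_{\rm ord}\le N$. $\square$

**Theorem 3.** There are absolute constants $c,C>0$ such that, under the assumptions of Theorem 1,
$$T(N,A,\varepsilon)\le N^{1-c\varepsilon}\ \text{ if }A\le N^{c\varepsilon},\qquad T(N,A,\varepsilon)\ge N/156\ \text{ if }A\ge N^{C\varepsilon}.$$

*Proof.* Since $\lambda\le1/\varepsilon$, Theorem 1 gives $K\le N^{1-2c\varepsilon}$ for a suitable $c$. The first claim follows from $T\le AK$. The second is Proposition 2. $\square$

The last theorem shows that a polynomial lower bound does not require the loss to be small.

**Theorem 4.** For every $\xi\in(0,1/2)$ there is $c_\xi>0$ such that the following holds for arbitrarily large $N$. There is a win–lose game with $N$ nodes, in which each player moves once, where player 1 can guarantee winning with probability at least $1-\xi$. Every strategy of player 1 that can be played in an abstraction of size at most $N^{c_\xi}$ wins with probability at most $\xi$ against a best response in the original game.

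*Proof.* Let $k=\lceil1/\xi\rceil$ and $R=\lceil(3k+1)/\xi\rceil$. Let $L$ be a large integer, and put $m=R^{LR}$. For $j\in[LR]$, let $U_j$ be uniform on $[R^j]$, and let $Y_j=[R^j]\setminus[R^{j-1}]$. For $\omega\in[R]^L$ put
$$j_\ell=(\ell-1)R+\omega_\ell,\qquad p_\omega=\frac1L\sum_{\ell=1}^LU_{j_\ell}.$$
Each $p_\omega$ is a sorted distribution on $[m]$. Take the sum of $\mathsf D(p_\omega,1,k)$ over all $\omega$. Player 1 can guarantee winning with probability $1-1/k\ge1-\xi$. The number of nodes satisfies $\ln N\le C_\xi L$, where $C_\xi$ depends only on $\xi$.

Write $\mathrm{ov}(q,p)=\sum_x\min\{q_x,p_x\}=1-\mathrm{TV}(q,p)$. The distribution $p_\omega$ has mass at most $1/R$ outside $\bigcup_\ell Y_{j_\ell}$. On each $Y_j$ it has mass at most $\frac1L\sum_{t\ge0}R^{-t}\le2/L$. For any fixed $q$ it follows that
$$\mathrm{ov}(q,p_\omega)\le\frac1R+\sum_{\ell=1}^L\min\{q(Y_{j_\ell}),\,2/L\}.$$
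For uniform $\omega$, the summands are independent, lie in $[0,2/L]$, and have total mean at most $1/R$. By Hoeffding's inequality, $\mathrm{ov}(q,p_\omega)>3/R$ for at most an $e^{-L/(2R^2)}$ fraction of the words $\omega$.

Suppose the abstraction has at most $e^{L/(2R^2)}/R$ classes. Take a union bound over the sorted vectors used by player 1, and apply (1). In all but a $1/R$ fraction of the components, the distribution $q$ played there satisfies $\mathrm{ov}(q,p_\omega)\le3/R$.

In such a component, let $S=\{x:q_x>p_\omega(x)\}$, so that $q(S^c)+p_\omega(S)\le3/R$. Player 2 names the first listed element of $S$, or any position if there is none. Player 1 then wins with probability at most $q(S^c)+(k-1)p_\omega(S)\le3k/R$.

The overall winning probability is at most $(3k+1)/R\le\xi$. Finally, $e^{L/(2R^2)}/R\ge N^{c_\xi}$ for a suitable $c_\xi>0$ and all large $L$. $\square$

### 6.1. Merging Only Within a Level

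The default abstraction of [1] merges only information sets reached after equally many of the player's own moves. This prevents a class from being visited twice in one play. Our lower bounds remain valid under this restriction, and the abstraction of size $2$ in Theorem 2 obeys it.

Suppose that each player moves at most $\ell$ times in any play. Splitting our classes by level multiplies the upper bounds by at most $\ell$. In Proposition 5 the exceptional sets need no splitting, so only the lower-order term is multiplied. That upper bound therefore holds unchanged whenever $\ell\le N^{1/3}$.

## 7. Conclusion

For fixed small $\varepsilon$ and $A\ge\ln N$, we determined the worst-case size of an abstraction that contains an $\varepsilon$-Nash equilibrium. The bounds match up to a constant factor for the listed action order, and up to the constant multiplying $\lambda$ for the best action mapping.

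The action mapping matters greatly. With polylogarithmically many actions, choosing it well lowers the worst case from nearly linear to $N^{o(1)}$. Its benefit is also limited: once $N^{C\varepsilon}$ actions are allowed, some games require a table of linear size under every mapping.

### 7.1. Future Work

Our rounding starts from an equilibrium of the full game. It remains open whether an algorithm that refines an abstraction and revises its action mapping can attain the bounds of Theorem 1 without storing a full strategy. We have also not determined the exact constants in the exponents, or tight bounds for $A<\ln N$.
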